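\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\Dmax}{D^{\max}_n}
\DeclareMathOperator{\lcs}{lcs}
\DeclareMathOperator{\ed}{ed}
\DeclareMathOperator{\row}{row}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\title{Secrecy Is Cheap for Every Lipschitz Distortion Only if the Ergodic Source Is Bernoulli Times a Rotation}
\author{Claude}
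\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The secrecy of Shannon's cipher system can be measured by the distortion of an eavesdropper's reconstruction. Schieler and Cuff showed that, for an i.i.d.\ source and a per-letter distortion measure, any unbounded number of keys makes this distortion maximal. We determine how far this extends among stationary ergodic finite-alphabet sources, allowing the encoder private randomness. The conclusion holds for every distortion measure that is Lipschitz in Hamming distance if and only if the source is isomorphic to the product of a Bernoulli shift and a compact group rotation. For weakly mixing sources, deterministic encoders give the same answer. The conclusion can fail even for edit distance: for each $\eps>0$ there is an ergodic source, on an alphabet depending on $\eps$, for which no constant number of keys forces more than $1/2+\eps$ times the maximal distortion. Two keys always force half. For general bounded distortion measures, any number of keys that grows faster than the blocklength suffices, and linear growth can be necessary.
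\end{abstract}

\section{Introduction}

We study the cipher system of Shannon \cite{Shannon}, in which Alice uses a shared secret key to send a source sequence to Bob over a link that Eve observes. Yamamoto \cite{Yamamoto} judged such a system by the least distortion with which Eve can reproduce the source. Schieler and Cuff \cite{SC12} found that this criterion costs almost no key. If the number of keys tends to infinity, however slowly, Eve can be held to the distortion of a blind guess, and a constant number of keys comes arbitrarily close.

Later work gave Eve past source symbols \cite{SC14} or a list of reconstructions \cite{Henchman}, studied her probability of success \cite{WM,IW}, or took the blocklength to be one \cite{Tsai}. We keep the adversary of \cite{SC12}, who sees only the message and makes one reconstruction. We drop two other assumptions of that paper: that the source is i.i.d., and that distortion is a sum over letters. The second assumption excludes edit distance and other criteria that forgive a misaligned reconstruction.

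In this paper, we identify the ergodic sources for which the theorem of \cite{SC12} holds under every distortion measure that is Lipschitz in the source sequence. When Alice may randomize, they are exactly the stationary codings of an i.i.d.\ process and an independent rotation. We then show that the theorem can fail for edit distance, by as large a factor as any metric allows. We also find the worst-case order of the key size, which is about $\log n$ bits at blocklength $n$.

The closest earlier results that we know of are in ergodic theory. Marton and Shields \cite{MS} characterized the stationary codings of i.i.d.\ processes by an almost blowing-up property. Ferenczi \cite{Ferenczi} characterized rotations by covers with boundedly many Hamming balls. Our converse passes through a weak blowing-up property that includes both situations.

\section{Problem Statement}

The source $\bX=(X_i)_{i\in\Zbb}$ is stationary and ergodic, with finite alphabet $\Xcal$ and entropy rate $h$. We write $\mu_n$ for the law of $X^n=(X_1,\ldots,X_n)$, $T$ for the shift, and $[k]$ for $\{1,\ldots,k\}$. Information is measured in bits. The key $K$ is uniform on $[k(n)]$ and independent of the source.

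\begin{defn}
An $(n,k(n),R)$ code has a message set $\Mcal$ of size $\lfloor 2^{nR}\rfloor$, an encoder $P_{M|X^n,K}$, and a decoder $g:\Mcal\times[k(n)]\to\Xcal^n$. A sequence of codes is \emph{reliable} if $P_e=\Pbb[g(M,K)\neq X^n]\to0$.
\end{defn}

The encoders of \cite{SC12} are deterministic. Ours may be randomized unless stated otherwise, so our impossibility results cover both kinds.

Let $\rho(x,y)$ be the fraction of positions at which $x$ and $y$ differ. Let $\Fcal_n$ be the set of functions $f:\Xcal^n\to[0,1]$ with $|f(x)-f(y)|\le\rho(x,y)$ for all $x,y$.

\begin{defn}
A \emph{distortion measure} consists of a finite alphabet $\Zcal$ and functions $d_n:\Xcal^n\times\Zcal^n\to[0,1]$, $n\ge1$. It is \emph{Lipschitz} if $d_n(\cdot,z)\in\Fcal_n$ for all $n$ and $z$.
\end{defn}

After scaling, per-letter and sliding-window measures are Lipschitz. So is $\ed(x,z)/n$ with $\Zcal=\Xcal$, where the edit distance $\ed(x,z)$ is the least number of insertions, deletions and substitutions that turn $x$ into $z$.

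Eve knows the source law and the code. Her distortions without and with the message are
\[
\Dmax=\min_z\Ebb\,d_n(X^n,z),\qquad D_n=\min_{z(\cdot)}\Ebb\,d_n(X^n,z(M)).
\]

\begin{defn}
Secrecy is \emph{cheap} for a source and a distortion measure if, for every $R>h$ and every nondecreasing unbounded $k(n)$, some reliable sequence of $(n,k(n),R)$ codes has $\Dmax-D_n\to0$.
\end{defn}

\section{Main Results}

A \emph{rotation} is a map $\theta\mapsto\theta+\alpha$ of a compact metrizable abelian group with its Haar probability measure. Below, the group and the i.i.d.\ process are each allowed to be trivial.

\begin{thm}\label{main}
For a stationary ergodic source on a finite alphabet, the following are equivalent.
\begin{enumerate}[(a)]
\item Secrecy is cheap for every Lipschitz distortion measure.
\item The source can be represented as $X_i=F(T^i\bU,\Theta+i\alpha)$, where $F$ is measurable, $\bU$ is a finite-alphabet i.i.d.\ process, and $\Theta$ is an independent Haar-distributed initial point of a rotation by $\alpha$.
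\item The source is isomorphic to the product of a Bernoulli shift and an ergodic rotation.
\end{enumerate}
If (b) holds with a trivial group, deterministic encoders suffice in (a).
\end{thm}

\begin{cor}\label{mixing}
For a weakly mixing source, secrecy is cheap for every Lipschitz distortion measure if and only if the source is a stationary coding of an i.i.d.\ process. The same is true when encoders must be deterministic.
\end{cor}
\begin{proof}
A weakly mixing system has no nontrivial rotation as a factor, so the rotation in (c) is trivial. The other direction is the last assertion of Theorem~\ref{main}.
\end{proof}

Thus the result of \cite{SC12} extends to irreducible aperiodic finite Markov chains under edit distance. Mixing, however, does not guarantee (a). The process of steps and scenery seen by a simple random walk in a random scenery has a trivial tail but is not Bernoulli \cite{Kalikow}, so it violates (a).

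The distortion measure in the converse of Theorem~\ref{main} is built from the source. The next theorem shows that a standard measure can also fail.

\begin{thm}\label{edit}
Let $d_n=\ed/n$. For every $\eps>0$ there are a stationary ergodic source on a finite alphabet and a constant $D^*>0$ such that $\Dmax\ge D^*$ for all $n$, while every reliable sequence of codes with a constant number of keys, at any rate, has
\[
\limsup_{n\to\infty}D_n\le(\tfrac12+\eps)D^*.
\]
The same bound holds for some nondecreasing unbounded $k(n)$. In the other direction, for every stationary ergodic source and $R>h$, there are reliable codes with two keys and $D_n\ge\frac12\Dmax-o(1)$.
\end{thm}

For this source, no fixed number of key bits does appreciably better than one bit. Our last theorem says how expensive secrecy can become.

\begin{thm}\label{linear}
If $k(n)/n\to\infty$, then for every stationary ergodic source, distortion measure and $R>h$, some reliable sequence of codes has $\Dmax-D_n\to0$. On the other hand, there are a binary stationary ergodic source and a Lipschitz distortion measure with $\Dmax\ge1/3$ for all $n$, such that every reliable sequence of codes with $k(n)\le n/9$ for large $n$ has $\limsup D_n<0.3$.
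\end{thm}

We give some intuition before the proofs. By trying every key, Eve obtains $k$ candidate sequences. Alice can make these look like independent samples of the source. Secrecy is then cheap as long as none of Eve's exponentially many reconstructions fits the sample much better than it fits the source. An i.i.d.\ component prevents this by concentration of measure. A rotation prevents it because, up to a small error, it has boundedly many states.

Conversely, suppose that much of the source's probability is covered by $2^{o(n)}$ sets whose Hamming neighborhoods have small probability. A single reconstruction has room to name one such set for each key, and this helps Eve whatever the code. Most of the proof of Theorem~\ref{main} consists of showing that a source with no such cover has the form (c).

\section{Proof of Theorem~\ref{main}}

For $A\subset\Xcal^n$, let $[A]_\eps=\{x:\rho(x,A)\le\eps\}$. For laws $\nu,\nu'$ on $\Xcal^n$, let $\bar d(\nu,\nu')$ be the least expected value of $\rho$ under a coupling. By duality, this is the maximum of $\Ebb_\nu f-\Ebb_{\nu'}f$ over the vertices $f$ of the polytope $\Fcal_n$.

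Let $\Pcal=\sigma(X_i:i\le0)$, and let $\Ecal$ be the $\sigma$-field generated by the eigenfunctions of $T$. We use three standard facts (see \cite{Glasner}). The factor $\Ecal$ is isomorphic to an ergodic rotation. It has zero entropy, so $\Ecal\subset\Pcal$ up to null sets. Finally, if $w$ is bounded and $\Ebb[w|\Ecal]=0$, then
\begin{equation}\label{kvn}
\lim_{b\to\infty}\frac1b\sum_{i=1}^b\big|\Ebb[w\cdot(w\circ T^i)]\big|=0.
\end{equation}

We need five lemmas. The first is the very weak Bernoulli criterion from Thouvenot's relative isomorphism theory.

\begin{lemma}[see \cite{Thouvenot,Kieffer} and Section 1 of \cite{AGTW}]\label{relative}
Let $\mathcal H$ be a shift-invariant sub-$\sigma$-field of an ergodic finite-alphabet process $\bX$. If
\[
\Ebb\,\bar d\big(P_{X^n|\Pcal\vee\mathcal H},P_{X^n|\mathcal H}\big)\to0,
\]
then $\bX$ is isomorphic to the product of the factor $\mathcal H$ and a finite-alphabet Bernoulli shift.
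\end{lemma}

The next three lemmas lead from (a) toward this criterion.

\begin{lemma}\label{blowup}
Assume (a). For every $\eps\in(0,1)$ there is an integer $\ell$ such that, for all large $n$, some $G\subset\Xcal^n$ with $\mu_n(G)\ge1-\eps$ satisfies
\begin{equation}\label{weak}
A\subset G,\quad\mu_n(A)\ge2^{-n/\ell}\quad\Longrightarrow\quad\mu_n([A]_\eps)\ge\ell^{-2}.
\end{equation}
\end{lemma}
\begin{proof}
If this fails for some $\eps$, there are $n_1<n_2<\cdots$ such that no $G$ works for $\ell$ at $n=n_\ell$. At this blocklength, repeatedly remove from $\Xcal^n$ a set violating (\ref{weak}), until the remainder has probability below $1-\eps$. This gives disjoint sets $A_1,\ldots,A_N$ of total probability above $\eps$, with $N\le2^{n/\ell}$ and $\mu_n([A_i]_\eps)<\ell^{-2}$.

Map $\{0,1\}^n$ onto $[N]^\ell$, and let $A(z)$ be the union of the $\ell$ sets named by $z$. Define the Lipschitz measure
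\[
d_n(x,z)=\min\{\eps,\rho(x,A(z))\},
\]
with $d_n=0$ at all other blocklengths. Let $k(n)=\ell$ for $n_{\ell-1}<n\le n_\ell$, where $n_0=0$.

At $n=n_\ell$ we have $\mu_n([A(z)]_\eps)<1/\ell$, so $\Dmax\ge\eps(1-1/\ell)$. Given $M$, Eve names every $A_i$ that contains one of $g(M,1),\ldots,g(M,\ell)$. Her distortion is zero whenever Bob is correct and $X^n\in\bigcup_iA_i$, so $D_n\le\eps(1-\eps+P_e)$. Every reliable sequence of codes thus has $\Dmax-D_n\ge\eps^2-o(1)$ along $(n_\ell)$, contradicting (a).
\end{proof}

We now split the source into concentrated pieces. Decompositions of this general kind are central to \cite{Austin}. Here (\ref{weak}) lets us keep the number of pieces bounded.

\begin{lemma}\label{structure}
Assume (a). For every $\eps>0$ there are $m$ and $\delta>0$ such that, for all large $n$, there are a map $J:\Xcal^n\to\{0,\ldots,m\}$ and functions $c_f:\{0,\ldots,m\}\to[0,1]$, $f\in\Fcal_n$, with the following property. If $V\sim\mu_n$, and $f$ is a finitely-valued random element of $\Fcal_n$ with $I(V;f)\le\delta n$, then
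\[
\Ebb\,|f(V)-c_f(J(V))|\le\eps.
\]
\end{lemma}
\begin{proof}
It suffices to obtain the bound $11\eps$ for $\eps<1$. Take $\ell$ and $G$ from Lemma~\ref{blowup}, and put $m=\ell^2$ and $\eta=1/(3m\ell)$. Call a subset of $G$ \emph{large} if its probability is at least $2^{-n/\ell}$. Call two sets \emph{far} if their distance exceeds $2\eps$. Far sets have disjoint $\eps$-neighborhoods, so by (\ref{weak}) no $m+1$ large sets are pairwise far.

Call $A$ \emph{tight} if it has no two far subsets that each have probability at least $2^{-\eta n}\mu_n(A)$. We claim that every $A_0\subset G$ of probability at least $2^{-n/(3\ell)}$ contains a tight set of probability at least $2^{-2n/(3\ell)}$. Otherwise, for $i=1,\ldots,m$, we could choose far sets $A_i,B_i\subset A_{i-1}$ of probability at least $2^{-n/(3\ell)-i\eta n}$. Then $B_1,\ldots,B_m,A_m$ would be large and pairwise far.

Removing such tight sets one at a time, we partition all but probability $2\eps$ of $\Xcal^n$ into tight cells. Let $f[A]$ be a median of $f\in\Fcal_n$ on the cell $A$. The sets $\{f\le f[A]\}$ and $\{f>f[A]+2\eps\}$ are far, and likewise on the other side of the median. For large $n$, tightness therefore gives
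\begin{equation}\label{median}
\mu_n\big(|f-f[A]|>2\eps\,\big|\,A\big)\le2^{1-\eta n}.
\end{equation}

Call cells $A,A'$ \emph{distinguishable} if $|f[A]-f[A']|>6\eps$ for some $f\in\Fcal_n$. Suppose that $m+1$ cells are pairwise distinguishable, and choose one such $f$ for each pair. From each cell delete the exceptional sets in (\ref{median}) for its $m$ functions. For large $n$ the remainders are large and pairwise far, which is impossible.

A maximal family of pairwise distinguishable cells thus has at most $m$ members $A^{(1)},A^{(2)},\ldots$. On each cell let $J$ be the index of a member that is not distinguishable from it, and let $J=0$ off the cells. Put $c_f(a)=f[A^{(a)}]$, with $c_f=0$ at all other arguments. For fixed $f$, (\ref{median}) shows that the event
\[
E=\{J(V)\ne0,\ |f(V)-c_f(J(V))|>8\eps\}
\]
has probability at most $2^{1-\eta n}$. The same bound holds under the product of the laws of $V$ and a random $f$. By data processing, the joint law satisfies $I(V;f)\ge(\eta n-1)\Pbb[E]-1$. With $\delta=\eps\eta/2$, we get $\Pbb[E]\le\eps$ for large $n$. The expectation is then at most $8\eps+\Pbb[J(V)=0]+\Pbb[E]\le11\eps$.
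\end{proof}

\begin{lemma}\label{kronecker}
Assume (a). Then $\sup_{f\in\Fcal_n}\Ebb\big|f(X^n)-\Ebb[f(X^n)|\Ecal]\big|\to0$.
\end{lemma}
\begin{proof}
Fix $\eps$, take $m$ and $\delta$ from Lemma~\ref{structure}, and fix $n\ge1/\delta$ and $f\in\Fcal_n$. We apply that lemma at blocklength $nb$, with $b$ large. Let $V=X^{nb}$ and $J=J(V)$, and let $V'$ be a conditionally independent copy of $V$ given $J$. Write $f_t$ and $f'_t$ for the values of $f$ on the $t$th blocks of length $n$ of $V$ and $V'$.

Define a random $\phi\in\Fcal_{nb}$ as an average over the $b$ blocks, using $f$ on block $t$ if $f_t\ge f'_t$ and $1-f$ otherwise. It takes at most $2^b$ values, so $I(V;\phi)$ and $I(V';\phi)$ are at most $b\le\delta nb$. Since $J(V')=J$, Jensen's inequality and Lemma~\ref{structure} give
\[
\frac1b\sum_t\Ebb\big|f_t-\Ebb[f_t|J]\big|\le\frac1b\sum_t\Ebb|f_t-f'_t|=\Ebb[\phi(V)-\phi(V')]\le2\eps.
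\]
Let $w_t=f_t-\Ebb[f_t|\Ecal]=w_1\circ T^{(t-1)n}$. Then $|w_t|\le1$, and
\[
\Ebb w_1^2=\Ebb[w_tf_t]\le\Ebb\big|f_t-\Ebb[f_t|J]\big|+\sum_{a=0}^m\big|\Ebb[w_t1\{J=a\}]\big|.
\]
For each $a$ and suitable signs, the Cauchy--Schwarz inequality gives
\[
\frac1b\sum_t\big|\Ebb[w_t1\{J=a\}]\big|=\Ebb\Big[1\{J=a\}\frac1b\sum_t\pm w_t\Big]\le\Big(\frac1{b^2}\sum_{s,t}|\Ebb[w_sw_t]|\Big)^{1/2}.
\]
Since $n$ is fixed, the right side tends to zero as $b\to\infty$ by (\ref{kvn}). Hence $\Ebb w_1^2\le2\eps$ for all $n\ge1/\delta$ and all $f\in\Fcal_n$.
\end{proof}

The last lemma supplies the codes, using a likelihood encoder as in \cite{SC14}. For independent $V_1,\ldots,V_k\sim\mu_n$, define
\[
\hat D_{n,k}=\Ebb\min_z\frac1k\sum_{j=1}^kd_n(V_j,z).
\]

\begin{lemma}\label{code}
For every distortion measure, $R>h$ and $k(n)$, some reliable sequence of codes has $D_n\ge\hat D_{n,k(n)}-o(1)$.
\end{lemma}
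\begin{proof}
Draw the values $g(m,j)$ independently from $\mu_n$. Alice sends a uniformly chosen $m$ with $g(m,K)=X^n$, or any message if there is none. Compare this with the ideal system in which $(M,K)$ is uniform and $X^n=g(M,K)$. The encoders agree, so the variational distance between the two laws of $(X^n,K,M)$ is the average over $j$ of the distance between $\mu_n$ and the empirical law $\hat\mu_j$ of $g(\cdot,j)$. Its expectation is
\[
\sum_x\Ebb(\mu_n(x)-\hat\mu_1(x))^+\le\sum_x\min\Big\{\mu_n(x),\sqrt{\mu_n(x)/|\Mcal|}\Big\},
\]
which vanishes by the Shannon--McMillan theorem.

In the ideal system Bob never errs. Eve's distortion there is an average of $|\Mcal|$ independent $[0,1]$-valued variables with mean $\hat D_{n,k(n)}$. The inequalities of Markov and Chebyshev now give a suitable $g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Clearly (c) implies (b).

\emph{(a) implies (c).} Fix $\eps$ and apply Lemma~\ref{structure}. Let $f$ be a $\Pcal$-measurable vertex of $\Fcal_n$ that attains $\bar d(P_{X^n|\Pcal},P_{X^n|\Ecal})$. Draw $V'$ from $P_{X^n|\Ecal}$, conditionally independently of $\bX$ given $\Ecal$. Then
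\[
\Ebb\,\bar d(P_{X^n|\Pcal},P_{X^n|\Ecal})=\Ebb[f(X^n)-f(V')].
\]
Both $I(X^n;f)$ and $I(V';f)\le I(X^n;\Ecal)$ are at most $I(X^n;\Pcal)=H(X^n)-nh=o(n)$.

Choose a set $\Fcal'\subset\Fcal_n$ of at most $\lceil1/\eps\rceil^{m+1}$ functions such that every $c_\phi$, $\phi\in\Fcal_n$, is uniformly within $\eps$ of $c_{\phi'}$ for some $\phi'\in\Fcal'$. Let $f'$ be the member assigned to $f$. Lemma~\ref{structure}, applied to $f$ and to $f'$, gives $\Ebb|f(V)-f'(V)|\le3\eps$ for both $V=X^n$ and $V=V'$. Therefore
\[
\Ebb[f(X^n)-f(V')]\le6\eps+\sum_{\phi\in\Fcal'}\Ebb|\phi(X^n)-\phi(V')|.
\]
The sum has boundedly many terms, and they vanish uniformly by Lemma~\ref{kronecker}. Since $\eps$ was arbitrary, Lemma~\ref{relative} applies with $\mathcal H=\Ecal$ and gives (c).

\emph{(b) implies (a).} Fix $\eps$. Choose $r$ and a function $F'$ of $(U_{-r},\ldots,U_r,\Theta)$ with $\Pbb[F'\ne F]<\eps$. Translation is continuous in $L^1$, so there is an open neighborhood $O$ of $0$ with
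\[
\Pbb[F'(\bU,\Theta)\ne F'(\bU,\Theta+v)]<\eps\quad\text{for all }v\in O.
\]
Let $\Phi_\theta(\bU)=(F'(T^i\bU,\theta+i\alpha))_{i=1}^n$. Draw independent Haar points $\theta_1,\ldots,\theta_N$, with $N$ so large that, with probability at least $1-\eps$, one lies in $\Theta+O$. Let $J$ index the first such point, with $J=1$ if there is none. Since $\theta_J-\Theta$ is independent of $(\bU,\Theta)$, the sequence $Y=\Phi_{\theta_J}(\bU)$ satisfies
\begin{equation}\label{approx}
\Ebb\,\rho(X^n,Y)\le3\eps.
\end{equation}
Fix points for which (\ref{approx}) holds. Now $J$ is a function of $\Theta$, and $N$ and $r$ do not depend on $n$.

Take $k$ independent copies $(Y_j,J_j)$ of $(Y,J)$, and let $\psi_z(a)=\Ebb\,d_n(\Phi_{\theta_a}(\bU),z)$. Given the $J_j$, the variable $\frac1k\sum_jd_n(Y_j,z)$ has mean $\frac1k\sum_j\psi_z(J_j)$. It depends on $k(n+2r)$ independent letters, each of which can change it by at most $(2r+1)/(kn)$. For $n\ge2r$, the bounded differences inequality bounds the expected largest shortfall from the mean, over all $z$, by $(2r+1)\sqrt{\ln|\Zcal|/k}$.

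For every $z$, the difference between $\frac1k\sum_j\psi_z(J_j)$ and $\Ebb\,d_n(Y,z)$ is at most the variational distance between the empirical and true laws of $J$. This distance has expectation at most $\sqrt{N/k}$. Using (\ref{approx}) twice,
\begin{equation}\label{sample}
\hat D_{n,k}\ge\Dmax-6\eps-\frac{(2r+1)\sqrt{\ln|\Zcal|}+\sqrt N}{\sqrt k}.
\end{equation}
Together with Lemma~\ref{code}, this proves (a).

\emph{Deterministic encoders.} Suppose the group is trivial. A zero-entropy coding of an i.i.d.\ process is constant, so we may choose $0<h'<h<R'<R$. We adapt the random partition of \cite{SC12}, first for fixed $k$.

Sort the sequences with $2^{-nR'}\le\mu_n(x)\le2^{-nh'}$ into $O(n^2)$ classes, within which probabilities differ by a factor of at most $1+1/n$. Discard all other sequences. Trim each class to a multiple of $k$, and discard the classes with fewer than $n$ members. The total probability discarded is $o(1)$. Let $C$ be the class of $X^n$, with $C=0$ if it was discarded.

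Partition each class at random into bins of size $k$. Alice sends the bin of $X^n$ and the sum of $K$ and its position in the bin, modulo $k$. If $C=0$, she sends a fixed message. This code is reliable and uses at most $2^{nR'}$ messages.

A randomly ordered bin from class $c$ is within variational distance $O(k^2/n)$ of $k$ independent draws from $P_{X^n|C=c}$, and its members are equally likely up to a factor $1+1/n$. Couple each draw optimally with a draw from $\mu_n$. It follows that the average of $D_n$ over partitions is at least
\[
\hat D_{n,k}-\Ebb\,\bar d(P_{X^n|C},\mu_n)-o(1).
\]
Marton's inequality \cite{Marton} states that $\bar d(\nu,\nu')\le\sqrt{D(\nu\|\nu')/s}$ when $\nu'$ is a product law on $s$ letters. Since $H(C)=O(\log n)$, it gives $\Ebb\,\bar d(P_{U|C},P_U)\to0$ for $U=(U_{1-r},\ldots,U_{n+r})$. The sequence $Y$ is a $2(2r+1)$-Lipschitz function of $U$, so (\ref{approx}) gives $\Ebb\,\bar d(P_{X^n|C},\mu_n)\le6\eps+o(1)$ for every $\eps$. Hence some sequence of partitions has $D_n\ge\hat D_{n,k}-o(1)$.

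This bound and reliability persist for some $k'(n)\to\infty$ with $k'(n)=o(k(n))$. Alice and Bob use $K$ modulo $k'(n)$, which is within variational distance $o(1)$ of uniform. Now (\ref{sample}) completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{edit}}

We need words of which any $k$ are close to one string, although no string is close to most of them. A single stationary source must have this property for every $k$. We achieve this by repeated concatenation, in the manner of Feldman \cite{Feldman}. Each level reduces many candidates to a number that the level below can handle. The lattice in Lemma~\ref{words} was suggested by quotient metrics \cite{KN} and homology covers of graphs \cite{AGS}, and its second-moment step is that of the Johnson bound.

Substrings are contiguous, and $\lcs$ denotes the length of a longest common subsequence. An indexed family of words is \emph{$(\beta,t,\lambda)$-dispersed} if, for every string $z$ with $|z|\le\lambda$, fewer than $t$ of the words have a substring $v$ with
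\[
\lcs(z,v)>\beta\sqrt{\lambda|v|}.
\]
We call those words \emph{exceptional} for $z$.

\begin{lemma}\label{words}
Let $1/\tau$ and $2\le k\le N$ be positive integers, and put $q=81/\tau^2$ and $t=9k/\tau^2$. Let $p=\gamma^4$ with $0<\gamma<1$ (type I), or $p=300/\ell^2$ with $\ell$ a positive integer (type II). For arbitrarily large multiples $L$ of $1/\tau$, there is a family of $N$ words in $[q]^L$ with the following properties.
\begin{enumerate}[(i)]
\item It is $(\sqrt{p+3\tau},t,\lambda)$-dispersed for every $\lambda\ge\tau L$.
\item No letter occurs more than $2L/q$ times in a word.
\item Any $k$ words can each be changed by at most $\tau L$ edits into new words of length $L$ that satisfy the following. In type I, they all differ from a single word in at most $(1-\gamma+\tau)L$ positions. In type II, they show at most $\ell$ distinct letters at each position.
\end{enumerate}
\end{lemma}
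\begin{proof}
Consider integer vectors with a coordinate $a_{S,u}$ for each $k$-subset $S\subset[N]$ and each $u\in S$. Let $e_{S,u}$ be the unit vectors. Let $\Lambda$ be the lattice of vectors with $\sum_{S\ni u}a_{S,u}=0$ for every $u$, and let $\Lambda_u$ be the coset of $\Lambda$ that contains all $e_{S,u}$ with $S\ni u$.

Color the coordinates independently. In type I, each gets a common color with probability $\gamma$, and otherwise a color of its own. In type II, each gets one of $\ell$ colors uniformly. A \emph{class} consists of the coordinates with a given $S$ and a given color. Let $\pi(a)$ list the sums of $a$ over the classes, and put $\kappa(a)=\Pbb[\pi(a)=0]$.

\emph{Collisions.} If $a$ has at least four nonzero coordinates, then $\kappa(a)\le p$. In type I, all of them must get the common color. In type II, choose four of them and condition on the colors of all other coordinates. For $\pi(a)=0$ to be possible, those other coordinates must leave at most four classes with nonzero sum. Reveal the four colors in turn. Call a coordinate \emph{old} if it falls in one of those classes or in the class of an earlier one of the four. This has conditional probability at most $7/\ell$. If $\pi(a)=0$, each coordinate that is not old is followed by an old one in its class, so at least two are old. Hence $\kappa(a)\le6(7/\ell)^2\le p$.

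Next, take $a_u\in\Lambda_u$ for $t$ distinct indices $u$. We claim the operator norm bound
\begin{equation}\label{norm}
\big\|[\kappa(a_u-a_{u'})]_{u,u'}\big\|\le(p+\tau)t.
\end{equation}
Join $u\ne u'$ by an edge if $\kappa(a_u-a_{u'})>p$. The difference then has at most three nonzero coordinates and sums to zero within each $S$. So it is supported on one set $S$, and the definition of the cosets forces $u,u'\in S$.

If $u\neq u'$ have a common neighbor through sets $S$ and $S'$, then the support of $a_u-a_{u'}$ involves exactly $S$ and $S'$, which may coincide. These sets are thus determined by $u,u'$, and the neighbor lies in both. So there are at most $k$ common neighbors, and the squared adjacency matrix has row sums at most $2kt$. The norm in (\ref{norm}) is therefore at most $pt+1+\sqrt{2kt}\le pt+3\sqrt{kt}=(p+\tau)t$.

\emph{The words.} Fix a basis of $\Lambda$ and points $\theta_u\in\Lambda_u$. Take a cube $Q\subset\Lambda$ so large that $\theta_u+Q$ and $e_{S,u}+Q$ always share all but a fraction $\tau/2$ of their points. Only points $a$ in these finitely many translates will be used.

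For $i\in[B]$, independently draw a copy $\pi_i$ of $\pi$ and a uniformly random function $\chi_i$ from its values to $[q]$. Define
\[
\row(a)=\big(\chi_i(\pi_i(a))\big)_{i=1}^B.
\]
Word $u$ is the concatenation of $\row(\theta_u+y)$ over $y\in Q$ in lexicographic order. Thus $L=B|Q|$. We let $B\to\infty$ through multiples of $1/\tau$, and show that (i)--(iii) hold with probability tending to one.

Property (ii) follows from the law of large numbers. For (iii), given $S$, replace $\theta_u$ by $e_{S,u}$ for each $u\in S$. Lexicographic order is translation invariant, so this takes at most $\tau L$ insertions and deletions. The new letter at position $(y,i)$ depends on $u$ only through the $i$th color of $(S,u)$. This proves (iii) for type II. For type I, take the word of letters belonging to the common color, with an arbitrary letter where that color is absent, and use the law of large numbers.

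\emph{Dispersion.} With probability tending to one, all substrings $v$ of $\row(a)$ and $v'$ of $\row(a')$ satisfy
\begin{equation}\label{rows}
\lcs(v,v')\le(\kappa(a-a')+\tau)\sqrt{|v||v'|}+3B^{2/3}.
\end{equation}
To see this, split the matched index pairs $(i,i')$ according to the sign of $i'-i$. By Hoeffding's inequality, those with $i=i'$ number at most $(\kappa(a-a')+1/q)\min\{|v|,|v'|\}+B^{2/3}$, except with probability $\exp(-2B^{1/3})$.

A given increasing sequence of $s$ pairs with $i<i'$ consists entirely of matches with probability $q^{-s}$, as one sees by revealing the $(\pi_i,\chi_i)$ in order. There are at most $(e^2|v||v'|/s^2)^s$ such sequences. So $s\ge4\sqrt{|v||v'|/q}+B^{2/3}$ such matches occur with probability at most $2^{-s}$. The case $i>i'$ is the same. A union bound over the $O(B^4)$ pairs of substrings gives (\ref{rows}), since $1/q+8/\sqrt q\le\tau$.

Let $\beta^2=p+3\tau$, and suppose that $t$ words have substrings $v_u$ with $\lcs(z,v_u)>\beta\sqrt{\lambda|v_u|}$, where $|z|\le\lambda$. Then $|v_u|>\beta^2\lambda\ge\tau^2B$. Fix longest matchings, let $M_u$ be the set of positions of $z$ matched to $v_u$, and put $\Psi=\sum_u1_{M_u}/\sqrt{|v_u|}$. Summing over positions, $\sum\Psi>t\beta\sqrt\lambda$, and hence $\sum\Psi^2>\beta^2t^2$.

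Cut $z$ into at most $t|Q|$ intervals so that, for every $u$, each interval is matched within a single row $\row(a_u)$ of word $u$. For a given interval, let $\tilde v_u$ be the shortest substring of $v_u$ containing its matches, and put $\xi_u=\sqrt{|\tilde v_u|/|v_u|}$. If there are no matches, then $\xi_u=0$ and any row of word $u$ will do.

The positions of the interval in $M_u\cap M_{u'}$ spell a common subsequence of $\tilde v_u$ and $\tilde v_{u'}$. By (\ref{rows}) and (\ref{norm}), the interval contributes at most
\[
\sum_{u,u'}(\kappa(a_u-a_{u'})+\tau)\xi_u\xi_{u'}+O(B^{-1/3})\le(p+2\tau)t\sum_u\xi_u^2+O(B^{-1/3})
\]
to $\sum\Psi^2$. For each $u$, the values $\xi_u^2$ sum to at most one over the intervals. Thus $\sum\Psi^2\le(p+2\tau)t^2+O(B^{-1/3})$, uniformly in $z$ and $\lambda$. This is a contradiction for large $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{edit}]
The statement about two keys follows from Lemma~\ref{code}, because the triangle inequality gives $\hat D_{n,2}\ge\frac12\Ebb\,d_n(V_1,V_2)\ge\frac12\Dmax$.

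\emph{The source.} Fix $\gamma\in[1/2,1)$ and an integer $1/\tau_1\ge2$. Set
\[
\tau_{j+1}=\tau_j^{10},\qquad q_j=81\tau_j^{-2},\qquad k_j=\tau_j^{-5},\qquad t_j=9\tau_j^{-7}.
\]
Let $\Ccal_j$ be a family from Lemma~\ref{words} with parameters $\tau_j$, $k_j$ and $N=q_{j+1}$. We use type I for $j=1$, and type II with $\ell=k_{j-1}$ for $j\geq2$. For $\Ccal_{j+1}$, the constant in (i) is $\sqrt{303}\,\tau_j^5\le18\tau_j^5$.

Let $\Wcal_1=\Ccal_1$. Obtain $\Wcal_{j+1}$ by substituting the words of $\Wcal_j$ for the letters of $\Ccal_{j+1}$. Write $L_j$ for the word length in $\Wcal_j$ and $\lambda_j=\tau_jL_j$, and choose the lengths so that $\lambda_{j+1}\ge32L_j$.

Let $\Omega\subset[q_1]^\Zbb$ consist of the sequences that, for every $j$, are shifts of concatenations of words of $\Wcal_j$. This is a decreasing intersection of nonempty compact shift-invariant sets, so it carries an ergodic invariant measure. Let $\bX$ have any such law.

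\emph{Dispersion survives concatenation.} Put $\beta_1=\sqrt{\gamma^4+3\tau_1}$ and $\beta_{j+1}=\beta_j+85\tau_j$. We show by induction that $\Wcal_j$ is $(\beta_j,t_j,\lambda_j)$-dispersed. The case $j=1$ is (i).

Assume the claim for $j$. Cut a string $z$ into $s$ pieces of length at most $\lambda_j$. Let $\zeta$ list, piece by piece, the indices of the exceptional words of $\Wcal_j$, so that $|\zeta|\le st_j$. Let $x$ be a substring of a concatenation of words of $\Wcal_j$, and let $\sigma$ be the string of indices of the words it meets. Then
\begin{equation}\label{concat}
\lcs(z,x)\le\beta_j\sqrt{s\lambda_j|x|}+\lambda_j|\sigma|+L_j\lcs(\zeta,\sigma).
\end{equation}
Indeed, the pieces are matched into disjoint substrings of $x$. Those matched within one nonexceptional word contribute at most the first term, by the Cauchy--Schwarz inequality. Fewer than $|\sigma|$ pieces are matched across a word boundary, which gives the second term. The rest are matched within an exceptional word. Choosing one piece for each such occurrence of a word gives a common subsequence of $\zeta$ and $\sigma$, and each occurrence holds at most $L_j$ matches.

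Take $s=\lambda_{j+1}/\lambda_j$, which is an integer. Since $st_j\ge\tau_{j+1}L_{j+1}/L_j$, property (i) applies to $\Ccal_{j+1}$ with $\lambda=st_j$. Apart from fewer than $t_{j+1}$ of its words, every substring $\sigma$ thus has $\lcs(\zeta,\sigma)\le18\tau_j^5\sqrt{st_j|\sigma|}$.

Because $\beta_j\ge1/4$, only substrings with $\lambda_{j+1}/16\le|x|\le16\lambda_{j+1}$ need checking. For these, $|\sigma|\le2|x|/L_j$. The three terms of (\ref{concat}) are then at most $\beta_j$, $8\tau_j$ and $18\sqrt{18}\,\tau_j<77\tau_j$ times $\sqrt{\lambda_{j+1}|x|}$. This completes the induction. Note that $\beta_j\le\beta_1+170\tau_1$ for all $j$.

\emph{A blind guess.} Fix $z\in\Xcal^n$ and $j$, and let $z^b$ be $b$ repetitions of $z$, where $\lambda_j$ divides $b$. Its pieces of length $\lambda_j$ take at most $n$ values, so $\zeta$ uses at most $nt_j$ distinct letters. Parse $\bX$ into words of $\Wcal_{j+1}$, and these into words of $\Wcal_j$. For $x=X^{bn}$, property (ii) gives $\lcs(\zeta,\sigma)\le(2nt_j/q_{j+1})|\sigma|+O(1)$ as $b\to\infty$. By stationarity and (\ref{concat}),
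\[
b\,\Ebb\lcs(z,X^n)\le\Ebb\lcs(z^b,X^{bn})\le bn\Big(\beta_j+\tau_j+\frac{2nt_j}{q_{j+1}}\Big)+O(1).
\]
Let $b\to\infty$ and then $j\to\infty$. Since $\ed\ge n-\lcs$ for strings of length $n$, we obtain, for every $n$,
\[
\Dmax\ge D^*:=1-\sqrt{\gamma^4+3\tau_1}-170\tau_1.
\]

\emph{Eve's strategy.} Any $k_j$ or fewer words of $\Wcal_j$ lie within edit distance $r_jL_j$ of a common center of length $L_j$, where $r_1=1-\gamma+2\tau_1$ and $r_{j+1}=r_j+\tau_{j+1}$. For $j=1$ this is (iii). For the inductive step, apply (iii) to $\Ccal_{j+1}$, at a cost of at most $L_j$ per edit. Then concatenate centers for the at most $k_j$ words that appear at each position. All $r_j$ are at most $r=1-\gamma+3\tau_1$.

Suppose $k(n)\le k_j$. Eve decodes $M$ with every key and discards the results that do not occur in $\Omega$. Each remaining candidate contains $\lfloor n/L_j\rfloor-1$ consecutive whole words of $\Wcal_j$. She concatenates a center for the first words, a center for the second words, and so on, and pads the result to length $n$. This gives
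\[
D_n\le r+4L_j/n+P_e.
\]
Hence $\limsup D_n\le r$ for every constant $k$. The same holds for $k(n)=k_{j(n)}$ if $j(n)$ increases to infinity so slowly that $L_{j(n)}=o(n)$. Finally, as $\tau_1\to0$, we have $D^*\to1-\gamma^2>0$ and $r/D^*\to1/(1+\gamma)$. Choose $\gamma$ close to one and then $\tau_1$ small.
\end{proof}

\section{Proof of Theorem~\ref{linear}}

\begin{proof}
The first statement uses the sampling argument familiar from sparse strategies in games \cite{LY}. Hoeffding's inequality gives $\hat D_{n,k}\ge\Dmax-\sqrt{n\ln|\Zcal|/(2k)}$, and Lemma~\ref{code} applies.

For the second, we ask Eve to locate the frequency of a chirp. Let $\alpha$ be irrational, let $\Theta_0,\Theta_1$ be independent and uniform modulo one, and put
\[
\varphi_i=\alpha i^2+\Theta_1i+\Theta_0,\qquad X_i=\operatorname{sgn}\cos2\pi\varphi_i.
\]
This source is a coding of the ergodic skew shift $(\theta_0,\theta_1)\mapsto(\theta_0+\theta_1+\alpha,\theta_1+2\alpha)$ \cite{Furstenberg}. With $\omega(y)=\exp(2\pi\sqrt{-1}\,y)$, define
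\[
\hat x(s)=\frac1n\sum_{i=1}^nx_i\,\omega(-\alpha i^2-si/n),\qquad s\in[n].
\]
View $z\in\{0,1\}^n$ as a subset of $[n]$. Let $d_n(x,z)=\frac12(1-\max_{s\in z}|\hat x(s)|)$ if $z$ has between $1$ and $n/9$ elements, and $d_n(x,z)=\frac12$ otherwise. This measure is Lipschitz.

The $X_i$ are pairwise independent with mean zero, so $\Ebb|\hat X(s)|^2=1/n$. The expected maximum of $|\hat X(s)|$ over at most $n/9$ fixed frequencies is therefore at most $1/3$. Thus $\Dmax\ge1/3$.

Now choose $s$ so that $\Theta_1-s/n\equiv\delta$ modulo one, with $|\delta|\le1/(2n)$. By the ergodic theorem, the averages of $X_i\omega(-\varphi_i)$ converge almost surely to $2/\pi$. The sequence $\omega(\delta i)$, $i\le n$, has total variation at most $\pi$, so summation by parts gives
\[
|\hat X(s)|=\frac2\pi\Big|\frac1n\sum_{i=1}^n\omega(\delta i)\Big|+o(1)\ge\frac4{\pi^2}-o(1).
\]
With at most $n/9$ keys, Eve can include the best frequency of every candidate $g(M,j)$. Hence $\limsup D_n\le\frac12-\frac2{\pi^2}<0.3$.
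\end{proof}

\section{Conclusion}

With randomized encoding, an arbitrarily slowly growing key protects an ergodic source under all Lipschitz distortion measures exactly when the source is built from i.i.d.\ noise and a rotation. For other sources, edit distance can halve the distortion that a constant key guarantees, and some Lipschitz measures require a number of keys linear in the blocklength. Two questions remain open here. One is the characterization for deterministic encoders when the rotation is nontrivial. The other is the worst-case key size for edit distance, which Theorems~\ref{edit} and~\ref{linear} place between unbounded and linear.

\end{document}
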